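# Reinforced Sketch-and-Project Methods: The Optimal Sampling Rate at the Cost of Fixed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two best-known ways to choose sketches in the sketch-and-project method are both expensive. The optimal fixed probabilities require a semidefinite program, and the max-distance rule requires every sketched residual at every iteration. We give a *reinforced* sampling rule that needs neither. It samples uniformly from a pool of indices and occasionally adds an index to the pool in proportion to its weighted sketched loss. On every consistent system with $q$ sketches, and from the first iteration, the rule attains any prescribed fraction $1-\delta$ of the rate of the optimal fixed distribution. For fixed $\delta$ it makes only $\tilde O(q)$ adaptive draws in the whole run, and on dense data their total cost is nearly linear in the input size. No selection rule, even one that knows the solution, can guarantee to halve the error more than $O(\log q)$ times sooner. For coordinate descent with independent columns this factor is $9$. For the Kaczmarz method we obtain running time $\tilde O(\mathrm{nnz}(A)+n/\sigma_\infty^2)$, where $1-\sigma_\infty^2$ is the convergence factor of the max-distance rule.

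## 1 Introduction

Let $Ax=b$ be a consistent linear system with $A\in\mathbb R^{m\times n}$. Let $B$ be symmetric positive definite, and let $x^*$ be the solution of least $B$-norm. Many solvers for large systems use one small piece of the system per iteration. Their speed depends on how the pieces are chosen, and a good choice can cost far more than the iteration itself. This paper shows that a nearly optimal choice can be made at almost no cost.

### 1.1 Sketch-and-project methods

Fix sketching matrices $S_1,\dots,S_q\in\mathbb R^{m\times\tau}$ with $q\ge2$. The sketch-and-project method [GR15] selects an index $i_k$ and computes

$$x^{k+1}=x^k-B^{-1}A^\top H_{i_k}(Ax^k-b),\qquad H_i=S_i(S_i^\top AB^{-1}A^\top S_i)^\dagger S_i^\top. \tag{1}$$

This is the $B$-projection of $x^k$ onto the solutions of the selected sketched system. The Kaczmarz method, coordinate descent and their block versions are special cases.

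Gower, Molitor, Moorman and Needell [GMMN19] base their study of selection rules on the *sketched losses* $f_i(x)=\|Ax-b\|_{H_i}^2$ and the identity

$$\|x^{k+1}-x^*\|_B^2=\|x^k-x^*\|_B^2-f_{i_k}(x^k). \tag{2}$$

### 1.2 Sampling of indices

**Fixed probabilities.** Sampling from a fixed distribution $p$ costs $O(1)$ per iteration. It contracts the mean squared error by a factor $1-\sigma_p^2$, defined in Section 3 [SV09, GR15]. Maximizing $\sigma_p^2$ is a semidefinite program [DSP14, GR15], which is typically more expensive than the linear system.

**Adaptive rules.** The max-distance rule selects the largest $f_i(x^k)$. Its factor $1-\sigma_\infty^2$ is at least as good as that of any fixed distribution [NSL+16, GMMN19]. Capped and proportional rules are randomized relatives [BW18, GMMN19, Ste21]. The implementation in [GMMN19] precomputes a Gram matrix with $q^2$ blocks and spends $O(\tau^2q+\tau n)$ operations per iteration. It matches the cost of fixed sampling only when $\tau q=O(n)$, which excludes tall systems. Recent implementations still use Gram updates and a pass over all indices [Col26]. One can instead examine a random subset of the rows [EN11, DHN17], but a small subset will usually miss a rare useful row.

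**Learned probabilities.** Sampling frequencies for coordinate descent have been adapted heuristically [GD13] and by bandit methods [NSYD17, STC18]. We know of no result in this line that attains the optimal rate $\max_p\sigma_p^2$ with nearly linear overhead.

## 2 Contributions

### 2.1 Key quantity: the best fixed rate

Our benchmark is $\sigma_*^2=\max_p\sigma_p^2$. Classical rounding arguments give $\sigma_*^2\le\sigma_\infty^2\le4\log(2q)\,\sigma_*^2$ (Lemma 2). A rule that attains $\sigma_*^2$ therefore also attains the max-distance guarantee up to a logarithm.

### 2.2 The reinforced rule

We add memory to the proportional rule of [GMMN19]: an index that has been drawn becomes more likely to be used again. Our main result (Theorem 3 and Corollary 4) is that, for any $\delta,\varepsilon\in(0,1)$ and every $k$,

$$\mathbb E\|x^k-x^*\|_B^2\le\max\left\{\exp\!\big(-(1-\delta)\sigma_*^2k\big),\ \varepsilon\right\}\|x^0-x^*\|_B^2 .$$

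The rule knows neither $\sigma_*$ nor an optimal distribution. It consults the losses only through $\tilde O(q/\delta^2)$ random draws in total.

### 2.3 Optimality

The rule is within a factor $O(\log q)$ of the best possible selection rule on every system, including rules with unlimited lookahead (Theorem 5). Its trade-off between rate and number of draws is optimal up to logarithms (Theorem 6). The memory is needed: the proportional rule can be slower by a factor of order $\sqrt q$.

### 2.4 Efficient implementation

No Gram matrix is formed. On dense data, a run costs its projections plus an additive term that is nearly linear in the input size (Theorem 8). For the Kaczmarz method, dense or sparse, the total time is

$$\tilde O\big(\mathrm{nnz}(A)+n/\sigma_\infty^2\big).$$

This is the bound that the max-distance method would have, at $O(n)$ operations per projection, if its indices were supplied for free. Section 8 shows that it improves the published bounds for tall systems obtained from matrix games [CJJS24] and from optimal row scaling [JLM+23].

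## 3 Notation

We write $\Delta_q$ for the probability simplex and $f(x)=(f_1(x),\dots,f_q(x))$. Logarithms are natural. Let

$$Z_i=B^{-1/2}A^\top H_iAB^{-1/2},\qquad e^k=B^{1/2}(x^k-x^*),\qquad \mathcal V=\mathrm{Range}(B^{-1/2}A^\top).$$

Each $Z_i$ is an orthogonal projection onto a subspace of $\mathcal V$, and [GMMN19, Lemma 1]

$$e^{k+1}=(I-Z_{i_k})e^k,\qquad f_i(x^k)=\|Z_ie^k\|^2. \tag{3}$$

As in [GMMN19], we take $x^0\in\mathrm{Range}(B^{-1}A^\top)$, so that $e^k\in\mathcal V$. We also assume exactness, meaning that the ranges of the $Z_i$ span $\mathcal V$. With minima taken over unit vectors $v\in\mathcal V$, define

$$\sigma_p^2=\min_v\sum_ip_i\|Z_iv\|^2,\qquad \sigma_*^2=\max_{p\in\Delta_q}\sigma_p^2,\qquad \sigma_\infty^2=\min_v\max_i\|Z_iv\|^2 .$$

Then $0<\sigma_*^2\le\sigma_\infty^2\le1$.

Running times count exact arithmetic operations and draws of standard random variables. The symbol $\tilde O$ hides powers of the logarithms of the input size, the iteration count, $1/\sigma_*$, $1/\delta$ and $1/\varepsilon$.

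### 3.1 Organization

Section 4 analyzes a single reinforcement, and Section 5 states the rule. Section 6 proves convergence and optimality. Section 7 gives the implementation, and Section 8 treats special cases.

## 4 A pool of indices and motivational analysis

Fix an integer $M\ge1$. A *pool* is an array of $W=2q+M$ indices. It has two permanent copies of each index and $M$ further *mobile* entries. Let $w_i\ge2$ be the number of copies of $i$, and put $\theta=M/W$.

A *weighted draw* at $x$ returns the index $i$ with probability

$$\frac{w_if_i(x)}{\langle w,f(x)\rangle}. \tag{4}$$

A *reinforcement* makes a weighted draw, inserts the result as a mobile entry, and then deletes one of the $M+1$ mobile entries uniformly at random.

This is a variant of Moran's population model [Mor58], with the sketched loss as fitness. Its drift resembles the multiplicative updates in [Cov84, OLL17]. The idea of increasing the weights of violated constraints also underlies Clarkson's algorithm [Cla95].

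The motivation is as follows. By (2), projecting onto a uniformly random entry of the pool gains $\langle w,f(x)\rangle/W$ in expectation. The same inner product is the denominator of (4). So when the pool makes little progress, a weighted draw is correspondingly likely to find the indices that the pool lacks.

We measure this with a potential. For $p\in\Delta_q$ and $\lambda\in[0,1]$, let

$$\Psi_\lambda(w)=\prod_{i=1}^q\ \prod_{j=2}^{w_i-1}\left(1-\frac{\lambda p_i}{j}\right).$$

**Lemma 1.** The potential is nonincreasing in $\lambda$, and every pool satisfies

$$(M+1)^{-\lambda}\le\Psi_\lambda(w)\le1. \tag{5}$$

If $f=f(x)\ne0$ and $w^+$ results from one reinforcement at $x$, then

$$\mathbb E\,\Psi_\lambda(w^+)\le\left(1+\frac\lambda M-\lambda\frac{\langle p,f\rangle}{\langle w,f\rangle}\right)\Psi_\lambda(w). \tag{6}$$

*Proof.* Each factor lies in $[\frac12,1]$ and is nonincreasing in $\lambda$. For $t\in[0,1]$ we have $1-t/j\ge(1-1/j)^t$. The inner product over $j$ is therefore at least $(w_i-1)^{-\lambda p_i}\ge(M+1)^{-\lambda p_i}$, which gives (5).

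Inserting $i$ multiplies $\Psi_\lambda$ by $1-\lambda p_i/w_i$. By (4), the mean of this multiplier is exactly

$$1-\lambda\frac{\langle p,f\rangle}{\langle w,f\rangle}.$$

Condition on the multiplicities $w'$ after the insertion. A copy of $i$ is deleted with probability $(w_i'-2)/(M+1)$. This requires $w_i'\ge3$, and it multiplies $\Psi_\lambda$ by

$$\left(1-\frac{\lambda p_i}{w_i'-1}\right)^{-1}=1+\frac{\lambda p_i}{w_i'-1-\lambda p_i}\le1+\frac{\lambda p_i}{w_i'-2}.$$

The conditional mean of this second multiplier is at most $1+\lambda/(M+1)$. Since $(1-a)(1+b)\le1-a+b$ for $a,b\ge0$, inequality (6) follows. ∎

## 5 The selection rule

The rule interleaves projections and reinforcements at random. Reinforcements become rarer as the run proceeds.

> **Algorithm 1: Reinforced sketch-and-project**
>
> **Input:** $x^0$, an integer $M\ge1$, and $L\ge1$. The initial mobile entries are arbitrary.
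>
> For $k=0,1,2,\dots$:
>
> 1. Set $\beta_k=2ML/(k+1)$.
> 2. Toss a coin with heads probability $\beta_k/(1+\beta_k)$ until it shows tails. After each head, perform one reinforcement at $x^k$. Skip it if $f(x^k)=0$.
> 3. Let $i_k$ be a uniformly random entry of the pool, and compute $x^{k+1}$ by (1).

Step 3 is an ordinary fixed-sampling iteration. Step 2 produces $\beta_k$ heads on average. The expected number of weighted draws in the first $k$ iterations is therefore at most

$$\bar N=2ML(1+\log k). \tag{7}$$

## 6 Convergence

### 6.1 Comparing the spectral constants

The next lemma translates known bounds for semidefinite relaxations. Part (a) is the rounding argument of Nemirovski, Roos and Terlaky [NRT99]. Part (b) is Nesterov's $\pi/2$ theorem [Nes98].

**Lemma 2.**

(a) We always have $\sigma_\infty^2\le4\log(2q)\,\sigma_*^2$.

(b) If $Z_i=z_iz_i^\top$ for linearly independent unit vectors $z_i$, then $\sigma_\infty^2\le\frac\pi2\sigma_*^2$.

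*Proof.* (a) By the minimax theorem, there is $X\succeq0$ on $\mathcal V$ with $\operatorname{tr}X=1$ and $\operatorname{tr}(Z_iX)\le\sigma_*^2$ for all $i$. Let $g\sim N(0,X)$. The eigenvalues $\nu_l$ of $Z_iXZ_i$ sum to at most $\sigma_*^2$, so

$$\mathbb E\exp\left(\frac{\|Z_ig\|^2}{4\sigma_*^2}\right)=\prod_l\left(1-\frac{\nu_l}{2\sigma_*^2}\right)^{-1/2}\le\sqrt2 .$$

Summing over $i$ and applying Jensen's inequality gives

$$\sigma_\infty^2=\sigma_\infty^2\,\mathbb E\|g\|^2\le\mathbb E\max_i\|Z_ig\|^2\le4\sigma_*^2\log(\sqrt2\,q).$$

(b) Let $G$ be the Gram matrix of the $z_i$. In the coordinates $y_i=\langle z_i,v\rangle$ on $\mathcal V$, we have $\|v\|^2=y^\top G^{-1}y$. Hence

$$\sigma_\infty^{-2}=\max_{y\in\{\pm1\}^q}y^\top G^{-1}y,\qquad \sigma_*^{-2}=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq G^{-1}\}.$$

Nesterov's theorem states that, for any positive semidefinite matrix in place of $G^{-1}$, this minimum is at most $\pi/2$ times this maximum. ∎

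The logarithm in (a) is necessary. Take the Kaczmarz method on a $\frac12$-net of the unit sphere with $q\le5^n$ rows. Then $\sigma_\infty^2\ge3/4$, while taking traces gives $\sigma_*^2\le1/n$.

### 6.2 The reinforced rule

**Theorem 3.** For every $k\ge1$, the iterates of Algorithm 1 satisfy

$$\mathbb E\|e^k\|^2\le\exp\left(-\Big(1-\frac{\log(M+1)}{L}\Big)\min\{\theta\sigma_*^2k,\ L\}\right)\|e^0\|^2 .$$

*Proof.* Fix $k$. Define $\Psi_\lambda$ using a distribution $p$ with $\sigma_p^2=\sigma_*^2$. Set

$$u=\min\{\theta\sigma_*^2,\ L/k\},\qquad \gamma=\exp(u),\qquad \mu=1-1/\gamma .$$

Then $\mu\le u\le\theta\sigma_*^2<1$ and $\gamma-1\le2u$. For $0\le j<k$, let

$$\lambda_j=\frac{M(\gamma-1)}{\beta_j}\le\frac{u(j+1)}L\le\frac{uk}L\le1,$$

and let $\lambda_k=\lambda_{k-1}$. This sequence is nondecreasing.

Regard each coin toss, together with the action it triggers, as one step of a Markov chain. Its state consists of the iteration counter $j$, the iterate $x^j$ and the pool. Stop the chain when $j=k$. We claim that

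$$V=\gamma^{\,j}\,\|e^j\|^2\,\Psi_{\lambda_j}(w)$$

is a supermartingale.

If $e^j=0$, then $V$ remains zero. Otherwise put

$$\rho=\frac{\langle w,f(x^j)\rangle}{W\|e^j\|^2},$$

which is positive by exactness. Let $V^+$ be the value of $V$ after the next toss.

*On tails*, the algorithm projects. By (2), the squared error is multiplied on average by $1-\rho$. Replacing $\lambda_j$ by $\lambda_{j+1}$ does not increase the potential. Therefore

$$\mathbb E[V^+/V\mid\text{tails}]-1\le\gamma(1-\rho)-1=\gamma(\mu-\rho).$$

*On heads*, the algorithm reinforces. Since $\langle p,f(x^j)\rangle\ge\sigma_*^2\|e^j\|^2$,

$$\frac{\langle p,f(x^j)\rangle}{\langle w,f(x^j)\rangle}\ge\frac{\sigma_*^2}{W\rho}=\frac{\theta\sigma_*^2}{M\rho}\ge\frac{\mu}{M\rho}.$$

By (6),

$$\mathbb E[V^+/V\mid\text{heads}]-1\le\frac{\lambda_j}M\left(1-\frac\mu\rho\right).$$

Heads are $\beta_j$ times as likely as tails, and $\beta_j\lambda_j/M=\gamma-1=\gamma\mu$. Combining the two cases, conditionally on the current state,

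$$(1+\beta_j)\big(\mathbb E[V^+/V]-1\big)\le\gamma\left(2\mu-\rho-\frac{\mu^2}\rho\right)=-\gamma\,\frac{(\rho-\mu)^2}{\rho}\le0 .$$

This proves the claim.

The chain stops almost surely and $V\ge0$. Optional stopping and (5) give

$$\gamma^k(M+1)^{-\lambda_k}\,\mathbb E\|e^k\|^2\le\|e^0\|^2 .$$

The theorem follows from $\lambda_k\le uk/L$ and $uk=\min\{\theta\sigma_*^2k,L\}$. ∎

**Corollary 4.** Let $\delta,\varepsilon\in(0,1)$, and choose

$$M=\lceil4q/\delta\rceil,\qquad L=2\max\{\delta^{-1}\log(M+1),\ \log(1/\varepsilon)\}.$$

Then for every $k\ge1$,

$$\mathbb E\|e^k\|^2\le\max\left\{\exp\!\big(-(1-\delta)\sigma_*^2k\big),\ \varepsilon\right\}\|e^0\|^2 .$$

The expected number of weighted draws is $O\big(q\delta^{-2}\log(q/(\delta\varepsilon))\log(2k)\big)$.

*Proof.* Both $\theta$ and $1-\log(M+1)/L$ are at least $1-\delta/2$. Apply Theorem 3 and (7). ∎

### 6.3 Comparison with all selection rules

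The benchmark $\sigma_*^2$ is close to the true performance of fixed sampling. For a fixed $p$, start from a bottom eigenvector of $\sum_ip_iZ_i$ on $\mathcal V$. Then $\mathbb Ee^k=(1-\sigma_p^2)^ke^0$, so

$$\mathbb E\|e^k\|^2\ge(1-\sigma_*^2)^{2k}\|e^0\|^2\quad\text{for all }k.$$

For adaptive rules, [GMMN19] notes that an optimal choice must account for its effect on later iterations. We therefore compare with a rule that knows $x^*$ and plans its whole run. Let $K_{\rm opt}$ be the least $k$ such that, from every $x^0$, some sequence of $k$ indices gives $\|e^k\|^2\le\frac14\|e^0\|^2$.

**Theorem 5.** For every system and every set of sketches, $K_{\rm opt}\ge1/(4\sigma_\infty^2)$. With $\delta=0.03$ and $\varepsilon=1/4$ in Corollary 4, Algorithm 1 achieves $\mathbb E\|e^k\|^2\le\frac14\|e^0\|^2$ from every $x^0$ within $24\log(2q)\,K_{\rm opt}$ iterations. Under the hypothesis of Lemma 2(b), $9K_{\rm opt}$ iterations suffice.

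*Proof.* The first step is the argument behind the noncommutative union bound [Sen12]. Let $e^0=v$ be a unit vector attaining $\sigma_\infty^2$. For any index sequence, (3) gives the orthogonal decomposition

$$e^{k+1}-v=(I-Z_{i_k})(e^k-v)-Z_{i_k}v .$$

By induction, $\|e^k-v\|^2\le k\sigma_\infty^2$. Thus $\|e^k\|\le\frac12$ forces $k\ge1/(4\sigma_\infty^2)$.

By Lemma 2, $\sigma_*^{-2}\le16\log(2q)K_{\rm opt}$ in general, and $\sigma_*^{-2}\le2\pi K_{\rm opt}$ in case (b). By Corollary 4, $\lceil1.43\,\sigma_*^{-2}\rceil$ iterations suffice. ∎

### 6.4 The number of weighted draws

A smaller pool gives a slower rate with fewer draws. For $M\le q$, Theorem 3 gives a rate of order $(M/q)\sigma_*^2$ from $\tilde O(M)$ draws. This trade-off is optimal up to logarithms.

**Theorem 6.** Let $1\le N\le q/32$. Consider any randomized rule for the Kaczmarz method that learns about the system in only two ways:

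- It reads at most $q/4$ distinct rows, including those onto which it projects.
- It makes at most $N$ draws (4) at its current iterate, with any nonnegative weights.

Then there are a system with $q$ rows and $\sigma_*^2\ge1/4$, and a starting point, such that with probability at least $1/2$,

$$\|e^k\|^2\ge(1-8N/q)^k\|e^0\|^2\quad\text{for all }k.$$

*Proof.* Take $n=2$, $b=0$ and $x^0=(0,1)$. Choose $\phi\in(0,\pi/6]$ with $\sin^2\phi=8N/q$. First consider a random system whose rows are independently $(1,0)$ or $(\cos\phi,\sin\phi)$, with equal probabilities. The iterate is always orthogonal to one of these two vectors, and its loss on the other is $\sin^2\phi\,\|x^k\|^2$. The displayed inequality therefore always holds for this system.

On any system with $b=0$, a draw can be simulated by reading rows. Repeatedly pick $i$ with probability proportional to $w_i$, read row $i$, and accept with probability $f_i(x^k)/\|x^k\|^2$. If every row of positive weight has been read and has zero loss, report that no draw exists.

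On the random system, each previously unread row is accepted with probability $\frac12\sin^2\phi=4N/q$. Each draw thus reads at most $q/(4N)$ new rows in expectation. The whole run reads at most $q/2$ distinct rows in expectation.

Now replace one uniformly random row by $(0,1)$. Sampling this row and any other with equal probabilities shows that $\sigma_*^2\ge(1-\sin\phi)/2\ge1/4$. The simulated run is unchanged unless it reads the replaced row, which has probability at most $1/2$. Averaging yields one fixed system with the stated property. ∎

The proportional rule of [GMMN19] makes one draw per iteration. For $q\ge64$, take $N=k=\lfloor\sqrt q/4\rfloor$. With probability at least $1/2$, that rule has then not reduced the squared error below half its initial value. On the same system, Corollary 4 needs $O(1)$ projections.

## 7 Implementation and computational complexity

Choose $C_i$ with $C_iC_i^\top=(S_i^\top AB^{-1}A^\top S_i)^\dagger$, and put

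$$U_i=C_i^\top S_i^\top A,\qquad c_i=C_i^\top S_i^\top b,\qquad Y_i=B^{-1}U_i^\top .$$

Then $f_i(x)=\|U_ix-c_i\|^2$, and the update (1) is $x\mapsto x-Y_i(U_ix-c_i)$. These are the data used for fixed sampling in [GMMN19, Appendix A], and we take them as our input.

Let $s_i=\mathrm{nnz}(U_i)+\mathrm{nnz}(Y_i)+\tau$, so that projection $i$ costs $O(s_i)$. Write

$$\mathsf{nnz}=\sum_is_i,\qquad s=\max_is_i=O(\tau n),$$

and assume $\mathsf{nnz}\ge n$.

### 7.1 Cost of a weighted draw

We sample using a tree of Johnson–Lindenstrauss sketches. Rejection sampling prevents the iterates from becoming dependent on the sketches. This is an established technique [BLL+21, CJJS24, SDP26], and we include a proof of the version that we need.

**Lemma 7.** Let $k\ge1$ and $\eta\in(0,1)$, and let $\bar N$ be as in (7). After $\tilde O(\mathsf{nnz})$ preprocessing, each reinforcement can be implemented in time $\tilde O(n+s)$. Projections require no update of the data structure. The first $k$ iterates can be coupled to agree with those of Algorithm 1 with probability at least $1-\eta$. The hidden factors are powers of $\log(q\bar N/\eta)$.

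*Proof.* Place the indices at the leaves of a binary tree of depth $h=\lceil\log_2q\rceil$ with fewer than $2q$ nodes. Identify each node $v$ with its set of leaves. Draw independent matrices $\Gamma_i\in\mathbb R^{d\times\tau}$ with independent $N(0,1/d)$ entries. At node $v$ store

$$G_v=\sum_{i\in v}\sqrt{w_i}\;\Gamma_i\,[\,U_i,\ -c_i\,].$$

Keep only the columns that can be nonzero, each linked to its position in the parent. Every level has at most $\mathsf{nnz}$ such columns. Building the tree costs $O(dh\,\mathsf{nnz})$, and changing one weight costs $O(dhs)$.

For a state $(w,x)$, let

$$F_v=\sum_{i\in v}w_if_i(x),\qquad \tilde F_v=\left\|G_v\begin{pmatrix}x\\1\end{pmatrix}\right\|^2 .$$

Write $F$ and $\tilde F$ for the values at the root. Call the state *good* if $|\tilde F_v-F_v|\le F_v/(4h)$ for all $v$. For a fixed state, $\tilde F_v$ has the law of $F_v\chi_d^2/d$. By the chi-squared tail bound, the state fails to be good with probability at most $4q\exp(-d/(128h^2))$.

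A *trial* descends from the root, choosing each child with probability proportional to its estimate $\tilde F_v$. Suppose it reaches leaf $i$, and let $\pi_i$ be the product of the probabilities along its path. It computes $f_i(x)$ exactly and accepts with probability

$$\min\left\{1,\ \frac{w_if_i(x)}{3\tilde F\pi_i}\right\}.$$

A trial costs $O(dhn+s)$. We make up to $R$ trials. If none accepts, or a denominator vanishes, we skip the reinforcement.

At a good state with $F>0$,

$$\pi_i\ge\Big(1-\frac1{2h}\Big)^h\frac{w_if_i(x)}F\ge\frac{w_if_i(x)}{2F},\qquad \tfrac34F\le\tilde F\le\tfrac54F .$$

The ratio in the acceptance probability is then at most $8/9$. A trial therefore returns $i$ with probability exactly $w_if_i(x)/(3\tilde F)$. It accepts with probability at least $1/4$, and an accepted index has exactly the law (4). At a good state with $F=0$, both algorithms skip the reinforcement.

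Now run the ideal Algorithm 1 independently of the $\Gamma_i$. At each good state, couple the implemented draw to equal the ideal draw unless all $R$ trials fail. The ideal states are independent of the $\Gamma_i$. Hence the probability that the two runs ever separate is at most

$$\bar N\left(4q\exp\big(-d/(128h^2)\big)+(3/4)^R\right).$$

This is at most $\eta$ for suitable $d=O(h^2\log(q\bar N/\eta))$ and $R=O(\log(\bar N/\eta))$. ∎

Even when the coupling fails, every iteration is a projection, so the error cannot increase. The implementation thus adds at most $\eta\|e^0\|^2$ to the bound of Theorem 3.

### 7.2 Total cost

**Theorem 8.**

(a) For any $k$, the bound of Corollary 4 can be attained up to an additional $\varepsilon\|e^0\|^2$. The expected cost is that of the $k$ projections plus

$$O(k)+\tilde O\big(\mathsf{nnz}+\delta^{-2}q(n+s)\big).$$

For dense $U_i$, the last term is $\tilde O(\delta^{-2}\,\mathsf{nnz})$.

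(b) Given only $\varepsilon$, a restarted version of Algorithm 1 reaches and then maintains $\mathbb E\|x-x^*\|_B^2\le\varepsilon\|x^0-x^*\|_B^2$ in expected time

$$\tilde O\left(\mathsf{nnz}+\frac{\sqrt{n\cdot\mathsf{nnz}}}{\sigma_\infty}+\frac{s}{\sigma_\infty^2}\right)\ \le\ \tilde O\left(\mathsf{nnz}+\frac{n+s}{\sigma_\infty^2}\right).$$

It uses $\tilde O(\mathsf{nnz})$ memory.

*Proof.* Part (a) follows from Corollary 4 and Lemma 7 with $\eta=\varepsilon$.

For (b), run stages with budgets $t=\mathsf{nnz},\,2\,\mathsf{nnz},\,4\,\mathsf{nnz},\dots$. Each stage starts from the previous output, with a fresh pool and tree. Put $\ell=\log(2/\varepsilon)$ and $\eta=\varepsilon/2$. The stage with budget $t$ uses

$$M=\min\left\{q,\Big\lceil\frac t{n+s}\Big\rceil\right\},\qquad L=2\log(M+1)+2\ell,\qquad k=\left\lceil\frac{Wt}{2\,\mathsf{nnz}+Ms}\right\rceil .$$

*Cost of a stage.* Whatever the pool contains, the expected cost of a projection is of order

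$$\frac1W\sum_iw_is_i\le\frac{2\,\mathsf{nnz}+Ms}{W}.$$

The projections therefore cost $O(t)$ in expectation. We also have $k\le t+1$ and $M(n+s)\le3t$. By (7) and Lemma 7, the stage has expected cost $\tilde O(t)$.

*Progress of a stage.* We have

$$\theta k\ge\frac{Mt}{2\,\mathsf{nnz}+Ms}\ge\min\left\{\frac{t^2}{4(n+s)\,\mathsf{nnz}},\ \frac t{3s}\right\}.$$

The second inequality uses $\mathsf{nnz}\le qs$ if $M=q$, and $M\ge t/(n+s)$ otherwise. It follows that $\theta\sigma_*^2k\ge2\ell$ as soon as

$$t\ge\frac{\sqrt{8\ell(n+s)\,\mathsf{nnz}}}{\sigma_*}+\frac{6s\ell}{\sigma_*^2}.$$

By Theorem 3, such a stage multiplies the mean squared error by at most $\exp(-\ell)+\eta=\varepsilon$. No stage increases the error.

Sum the budgets up to the first such stage. Then use $\sqrt{s\cdot\mathsf{nnz}}/\sigma_*\le\mathsf{nnz}+s/\sigma_*^2$ and Lemma 2(a) to obtain the first time bound. The second follows from the inequality of arithmetic and geometric means. The pool has at most $3q$ entries, so the tree determines the memory bound. ∎

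## 8 Summary of consequences for special cases

### 8.1 Reinforced Kaczmarz

Here $q=m$, $s=O(n)$ and $\mathsf{nnz}=O(\mathrm{nnz}(A))$. The table compares rules on a dense matrix.

| Rule | Guaranteed rate | Cost per iteration | Additional cost |
|---|---|---|---|
| Squared row norms [SV09] | $\lambda_{\min}^+(A^\top A)/\lVert A\rVert_F^2$ | $O(n)$ | $O(mn)$ |
| Optimal fixed [DSP14, GR15] | $\sigma_*^2$ | $O(n)$ | a semidefinite program |
| Max-distance [NSL+16, GMMN19] | $\sigma_\infty^2\le4\log(2m)\sigma_*^2$ | $O(m+n)$ | an $m\times m$ Gram matrix |
| Reinforced | $(1-\delta)\sigma_*^2$ | $O(n)$ | $\tilde O(mn/\delta^2)$ |

**Comparison with matrix game solvers.** Write $T=1/\sigma_\infty^2$. Another way to obtain a running time in terms of $T$ is to minimize the largest normalized residual over shrinking balls. Each subproblem is an $\ell_2$–$\ell_1$ game, solved to relative accuracy of order $\sigma_\infty$. For dense $A$ with $m\ge n$, the resulting bounds are as follows, omitting logarithms.

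| Method | Time |
|---|---|
| Stochastic primal-dual [CHW12] | $mn+mT$ |
| Variance reduction [CJST19] | $mn+m\sqrt{nT}$ |
| Ball acceleration [CJJS24] | $mn+m(n^2T)^{1/3}+nT$ |
| Matrix-vector method [KOS26] | $T^{1/3}$ products with $A$ and $A^\top$ |
| Theorem 8 | $mn+nT$ |

The earlier bounds are nearly linear only if $T=\tilde O(n)$, which is the smallest possible order for a matrix of rank $n$. Ours is nearly linear for all $T\le m$. For example, when $m=T=n^{5/4}$ it is $\tilde O(n^{9/4})$. The best of the other bounds is then $\tilde O(n^{7/3})$. Sketch-based preconditioning takes time $\tilde O(\mathrm{nnz}(A)+n^\omega)$ [CLM+15], with $\omega\approx2.37$ at present.

The game solvers treat a more general problem, and their accelerated bounds are better for very large $T$. Bounds that exploit sparse columns [CJST20] are incomparable with ours.

**Semi-random systems.** Suppose that $A$ has full column rank. Let $\kappa^*$ be the least condition number of $A^\top DA$ over nonnegative diagonal $D$. Taking $p_i\propto D_{ii}\|A_{i:}\|^2$ shows that $\sigma_*^2\ge1/(n\kappa^*)$. Theorem 8 therefore solves the system in time

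$$\tilde O\big(\mathrm{nnz}(A)+n^2\kappa^*\big).$$

The method of [JLM+23], which also returns a scaling, takes time $\tilde O(\mathrm{nnz}(A)(\kappa^*)^{3/2})$. In our bound the condition number no longer multiplies the input size. This is an improvement whenever $\mathrm{nnz}(A)\ge n^2$ and $\kappa^*$ is more than polylogarithmic.

### 8.2 Reinforced coordinate descent

Let $A$ have full column rank, with $B=A^\top A$ and $S_i=A_{:i}$. Maintain the residual $r=Ax-b$. Then $f_i=\langle A_{:i},r\rangle^2/\|A_{:i}\|^2$, so Lemma 7 applies with $r$ in place of $x$, and $A^\top A$ is never formed.

Lemma 2(b) also applies. The reinforced rule thus achieves the rate $(1-\delta)\frac2\pi\sigma_\infty^2$, a constant fraction of the Gauss–Southwell guarantee. Each iteration touches one column of $A$, and the total overhead is $\tilde O(mn/\delta^2)$.

### 8.3 Beyond linear systems

The proof of Theorem 3 uses only two facts about a nonnegative error $\mathcal E$:

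- Step $i$ decreases $\mathcal E(x)$ by at least $f_i(x)\ge0$.
- Some $p\in\Delta_q$ satisfies $\langle p,f(x)\rangle\ge\sigma^2\mathcal E(x)$ at all iterates, with $\sigma>0$.

Theorem 3 and Corollary 4 therefore hold under these hypotheses, with $\sigma$ in place of $\sigma_*$.

One example is coordinate descent on a smooth function $\Phi$ with coordinate Lipschitz constants $L_i$, where $\mathcal E=\Phi-\min\Phi$ and $f_i=(\partial_i\Phi)^2/(2L_i)$. Another is projection onto closed convex sets with a common point, where $f_i$ and $\mathcal E$ are the squared distances to the $i$th set and to the intersection. Lemma 7 is not available in these settings. Still, the best fixed-sampling guarantee is attained with only $\tilde O(q/\delta^2)$ evaluations of the full loss vector.

## 9 Conclusions

Reinforcing the proportional rule gives the rate of the optimal fixed distribution without computing that distribution. It also gives the max-distance guarantee, up to a logarithm, without maintaining the residuals. No selection rule improves on it by more than a logarithm in the worst-case number of projections needed to halve the error.

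The results have limits. Theorem 5 concerns constant accuracy, and at high accuracy an adaptive rule may gain more, for example by terminating finitely. We do not claim that the pool converges to a solution of the semidefinite program. The logarithmic factors in Lemma 7 have not been optimized, and we report no experiments. Finally, we do not know whether the term $\sqrt{n\cdot\mathsf{nnz}}/\sigma_\infty$ can be removed for very sparse rows.
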